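# Linear convolution of criteria in vector discrete problems: an exact solvability condition on the scales, and smaller separation ratios in the absence of ties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Emelichev and Pashkevich proved that linear convolution finds all $s$–efficient valuations of a finite problem with $n$ nonnegative criteria, provided that distinct values of each criterion differ by a factor of at least $s+1$. We replace this sufficient condition by one that is necessary and sufficient for the solvability of all problems with given value sets of the criteria. It applies to every real $s>0$.

If no two valuations agree in any criterion, we show that the infimum of sufficient factors lies between $m=\lfloor n/\lceil n/(s+1)\rceil\rfloor$ and $m+4m^{-m}$. For integer $s$, it equals $m$ when $n\le s(s+1)$. It exceeds $s$ by an amount of exact order $s^{-s}$ when $n\ge s(s+1)^2$ and $s+1$ does not divide $n$.

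## 1 Basic definitions and lemmas

Let $Y\subset\mathbf R^n$, $n\ge2$, be a finite set of at least two valuations. All criteria are minimized. Write $N_n=\{1,\dots,n\}$, and let $(z)^+$ and $(z)^-$ be the numbers of positive and negative coordinates of a vector $z$. Following [1], but allowing any real $s>0$, put

$$y'\prec_s y\iff s(y'-y)^+<(y'-y)^-.$$

The set $C_s^n(Y)$ of *$s$–efficient* valuations consists of those $y\in Y$ for which no $y'\in Y$ satisfies $y'\prec_s y$. The value $s=1$ gives the majority principle, and $s=n-1$ gives the Pareto principle. With

$$\varphi(l)=\lceil l/(s+1)\rceil,\qquad I(y,y')=\{i\in N_n:\ y_i\ne y_i'\},$$

the definition reads

$$y\in C_s^n(Y)\iff\forall y'\in Y\ \ (y'-y)^+\ge\varphi(|I(y,y')|).\tag1$$

Let $\Lambda^n(Y)$ be the set of valuations that minimize over $Y$ some convolution $\langle\lambda,y\rangle=\sum_i\lambda_iy_i$ with all $\lambda_i>0$. Let $\Lambda_*^n(Y)$ be the set of those that are the only minimizer of such a convolution. The problem is called *solvable* if $C_s^n(Y)\subseteq\Lambda^n(Y)$.

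For $q>1$, call $Y$ *$q$–separated* if $Y\subset\mathbf R^n_+$ and

$$\forall y,y'\in Y\ \ \forall i\in N_n\quad(y_i<y_i'\Longrightarrow qy_i\le y_i').$$

The theorem of Emelichev and Pashkevich [1] states that, for $s\in N_{n-1}$, every $(s+1)$–separated problem is solvable. The Pareto and majority cases are due to [2] and [3]. Related work on solvability, transformed criteria and the parametrized principle includes [4–7], whose full texts were not available to us. For the Pareto principle, the constant $n$ reappears in the exponent bound of Büsing et al. [8, Theorem 3.2] and in the tight approximation guarantee of Bazgan et al. [9].

We strengthen the theorem of [1] in two ways. Theorem 1 gives the weakest possible sufficient condition in terms of the value sets of the criteria. Its proof modifies the idea, used in [1,8,9], of taking weights reciprocal to the coordinates of the valuation sought. It also shows that the common ratio $s+1$ cannot be lowered in general.

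Theorem 2 concerns sets *without ties*, in which distinct valuations differ in every criterion. For integer $s$, it lowers the ratio for such sets whenever $s+1$ does not divide $n$.

The first lemma is a standard separation statement.

**Lemma 1.** *Let $y\in Y$ and $K=\operatorname{conv}(Y\setminus\{y\})$. Then $y\notin\Lambda_*^n(Y)$ if and only if $z\le y$ for some $z\in K$. If such a $z$ differs from $y$, then $y\notin\Lambda^n(Y)$.*

**Proof.** If $z\in K$ and $z\le y$, then $\min_{y'\ne y}\langle\lambda,y'\rangle\le\langle\lambda,z\rangle\le\langle\lambda,y\rangle$ for every positive $\lambda$. The last inequality is strict when $z\ne y$.

If there is no such $z$, the compact convex set $K$ is strictly separated from $y-\mathbf R^n_+$. This gives $\lambda\ge0$ with $\langle\lambda,y'\rangle>\langle\lambda,y\rangle$ for all $y'\in Y\setminus\{y\}$. A small perturbation makes $\lambda$ positive. ∎

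The second lemma is the main tool for sets without ties. Throughout the paper,

$$k=\varphi(n),\qquad m=\lfloor n/k\rfloor,\qquad r=n-mk,\qquad d=k-r,$$

so that $0\le r<k$. We write $[t]_q=1+q+\dots+q^{t-1}$.

Given weights $\mu_1\ge\dots\ge\mu_L\ge0$ and $q>1$, define the *cost* of a set $S=\{j_1<\dots<j_t\}\subseteq N_L$ by

$$c(S)=\mu_{j_1}+q\mu_{j_2}+\dots+q^{t-1}\mu_{j_t}.$$

Passing to a subset does not increase the cost. The weights and sets $S_1,\dots,S_n\subseteq N_L$ form a *$q$–system* if every index belongs to exactly $k$ of the sets and $c(S_i)\le1$ for all $i$. The total weight of the system is $W=\sum_j\mu_j$.

**Lemma 2.** *Every $q$–system has the following properties.*

(a) *If $qd\ge k$, then $W\le m$.*

(b) *If $\beta\ge0$ and $q-1+\beta[t]_q\ge tr/k$ for all integers $t\ge1$, then $W\le m+\beta$.*

(c) *If $q\ge m\ge5$, then $W\le m+4m^{-m}$.*

**Proof.** By adding indices of zero weight, each placed in any $k$ sets, we may assume $L>m$. Call the indices $1,\dots,m$ *heavy* and the others *light*. Put

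$$b_l=\mu_{m+l},\qquad T=\sum_lb_l,\qquad h_j=\frac{1-\mu_j}{q}\ge0\quad(j\le m),\qquad h=\sum_{j\le m}h_j.$$

Then

$$W=m+T-qh,\tag2$$

so we have to bound $T-qh$.

Since $(m+1)k>n$, some set contains two of the first $m+1$ indices. Hence $\mu_m+q\mu_{m+1}\le1$, that is,

$$b_1\le h_m.\tag3$$

Let $H_i$ be the set of heavy indices in $S_i$, and let $T_i$ be the total weight of its light indices. Call $S_i$ *free* if $H_i=\emptyset$. Let $E$ be the largest $T_i$ over the free sets, with $E=0$ if there are none. A set of cost at most 1 whose largest weight is $x$ has total weight at most $x+(1-x)/q$. This expression increases with $x$, so

$$E\le b_1+(1-b_1)/q\le\mu_j+h_j\qquad(j\le m).\tag4$$

If $H_i$ is nonempty, with least element $j_0$, then $c(S_i)\le1$ and (4) give

$$T_i\le h_{j_0}-\sum_{j\in H_i\setminus\{j_0\}}\mu_j\le\sum_{j\in H_i}h_j+(1-|H_i|)E.$$

The resulting bound on $T_i$ also holds for free sets. Summing over $i$, we get

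$$kT\le kh+rE.\tag5$$

(a) Since $E\le T$, inequality (5) gives $dT\le kh\le qdh$. Now apply (2).

(b) Let a nonempty free set $S_i$ have weights $\nu_1\ge\dots\ge\nu_u$, and put $\nu_{u+1}=0$. Multiply the $t$-th assumed inequality by $\nu_t-\nu_{t+1}$ and sum over $t\le u$. With (3), this yields

$$(r/k)T_i\le(q-1)\nu_1+\beta c(S_i)\le(q-1)h+\beta.$$

By (5), $T\le qh+\beta$.

(c) It suffices to prove that $T\le qh+3q^{-m}+q^{-m-1}$. Put $h'=h-h_m$. Observe that in any $S_i$ the indices after the first $m+1$ have total weight at most $q^{-m-1}$.

*Case 1. Some set contains two heavy indices.* Then $\mu_m\le1/(1+q)\le h_m$. By (4), $E\le2h_m$, and (5) gives $T\le3h\le qh$.

*Case 2. $h'\ge h_m/2$.* By (3) and the observation above, $E\le(m+1)h_m+q^{-m-1}$. Moreover,

$$(m+1)h_m\le(q-1)h_m+4h'\le(q-1)h.$$

Thus (5) gives $T\le qh+q^{-m-1}$.

*Case 3. Neither of the preceding cases holds.* Each heavy index now occupies $k$ sets containing no other heavy index, and exactly $r$ sets are free. Put $w=h_m/q+h'$, so that $w\le h_m$. Call a light index *large* if its weight exceeds $w$. Let $t\ge0$ be the number of large indices; their weights are $b_1,\dots,b_t$.

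A set containing a heavy index $j<m$ has $T_i\le h_j\le w$, so it contains no large index. The light part of a set containing $m$ has cost at most $h_m\le qw$, so it contains at most one large index. If $t\ge2$ and no free set contained all the large indices, counting incidences would give $kt\le k+r(t-1)$, contrary to $r<k$. Therefore

$$\sum_{l\le t}q^{l-1}b_l\le1\qquad\text{if }t\ge2.\tag6$$

Next, truncate each light weight to $\min\{b_l,w\}$. The truncated light weight of a set is at most

- $h_j$, if the set contains a heavy index $j<m$;
- $w+h_m/q$, if it contains $m$;
- $(m+1)w+q^{-m-1}$, if it is free.

Summing over the sets and dividing by $k$ gives $\sum_l\min\{b_l,w\}\le(m+3)w+q^{-m-1}$. Hence

$$T-q^{-m-1}\le\sum_{l\le t}(b_l-w)+(m+3)w.\tag7$$

If $t<m$, then by (3) the right side of (7) is at most

$$(m-1)(h_m-w)+(m+3)w=(m-1+4/q)h_m+4h'\le qh.$$

If $t\ge m$, it is at most

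$$(m-1)h_m+b_m+3w+\sum_{m<l\le t}b_l\ \le\ mh_m+3h'+\frac{3b_m}{q}+\sum_{m<l\le t}b_l\ \le\ qh+3q^{-m}.$$

The first inequality here is equivalent to $(h_m-b_m)(1-3/q)\ge0$, and the second follows from (6). ∎

## 2 Examples

Every $q$–system with $W>q$ produces an unsolvable $q$–separated problem without ties. Choose $0<\eta<1-q/W$. Let $Y$ consist of $y=(1,\dots,1)$ and the valuations $y^{(1)},\dots,y^{(L)}$, where

$$y_i^{(j)}=\begin{cases}q^l&\text{if $j$ is the $l$-th smallest element of }S_i,\\ \eta q^{-j}&\text{if }j\notin S_i.\end{cases}$$

This set is $q$–separated and has no ties. Each $y^{(j)}$ exceeds $y$ in exactly $k$ coordinates, so $y\in C_s^n(Y)$ by (1). However,

$$\sum_j\frac{\mu_j}{W}\,y_i^{(j)}\le\frac{q\,c(S_i)}W+\eta<1\qquad(i\in N_n),$$

so $y\notin\Lambda^n(Y)$ by Lemma 1. We shall use two such systems.

**Example 1.** Let $1<q<m$. Take $\mu_1=\dots=\mu_m=1$. As the sets, take $k$ copies of each of $\{1\},\dots,\{m\}$ and $r$ empty sets. Then $W=m>q$.

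**Example 2.** Let $\rho_m$ be the unique root greater than $m$ of the equation

$$(\rho-m)\bigl(1+[m+1]_\rho\bigr)=1.\tag8$$

Suppose that $k\ge(m+1)d$ and $1<q<\rho_m$. Put $b=1/[m+1]_q$ and

$$\mu_1=\dots=\mu_{m-1}=1,\qquad\mu_m=1-qb,\qquad\mu_{m+1}=\dots=\mu_{2m+1}=b.$$

These weights are nonincreasing, because $(1+q)b\le1$. Take

- $k$ copies of $\{j\}$ for each $j<m$;
- $d$ copies of $\{m,j\}$ for each $j>m$;
- $k-(m+1)d$ copies of $\{m\}$;
- $r$ copies of $\{m+1,\dots,2m+1\}$.

There are $mk+r=n$ sets, each of cost at most 1, and every index occurs $k$ times. Finally, $W=m+(m+1-q)b$, whence

$$W-q=b\bigl(1-(q-m)(1+[m+1]_q)\bigr)>0.$$

## 3 Solvability conditions

Let $A_1,\dots,A_n\subset\mathbf R$ be nonempty finite sets, called the *scales* of the criteria. Assume that $J=\{i:|A_i|\ge2\}$ is nonempty. Put $a_i=\min A_i$. For $v\in A_i$ with $v<\max A_i$, let $v^\uparrow$ be the next element of $A_i$. For $i\in J$ and $I\subseteq J$ define

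$$\theta_i=\max\Bigl\{\frac{v-a_i}{v^\uparrow-a_i}:\ v\in A_i,\ v<\max A_i\Bigr\},\qquad\theta(I)=\sum_{i\in I}\theta_i.$$

Thus $0\le\theta_i<1$, and $\theta_i=0$ exactly when $|A_i|=2$. In that case we call $i$ *binary*.

**Theorem 1.** *Let $s>0$.*

(a) *The inclusion $C_s^n(Y)\subseteq\Lambda^n(Y)$ holds for all $Y\subseteq A_1\times\dots\times A_n$ if and only if*

$$\theta(I)\le\Bigl\lceil\frac{|I|}{s+1}\Bigr\rceil\qquad\text{for every nonempty }I\subseteq J,\tag9$$

*with strict inequality whenever $I$ contains a binary index.*

(b) *The inclusion $C_s^n(Y)\subseteq\Lambda_*^n(Y)$ holds for all such $Y$ if and only if all inequalities (9) are strict.*

*Both statements remain true if only those $Y$ are considered on which every criterion takes all values of its scale. For integer $s$, it is enough to check the sets with $|I|\le s+1$, for which the right side of (9) is 1.*

**Proof.** *Sufficiency.* Choose $\delta>0$ so small that $\delta\le\theta_i$ whenever $\theta_i>0$, and $\theta(I)+n\delta<\varphi(|I|)$ whenever (9) is strict. For $y\in C_s^n(Y)$ put

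$$\lambda_i=\begin{cases}1/(y_i^\uparrow-a_i)&\text{if }i\in J,\ y_i<\max A_i,\\ \delta/(y_i-a_i)&\text{if }i\in J,\ y_i=\max A_i,\\ 1&\text{if }i\notin J,\end{cases}$$

and let $\tau_i=\lambda_i(y_i-a_i)$. Then $\tau_i\le\delta$ for binary $i$, and $\tau_i\le\theta_i$ for the other $i\in J$. The hypothesis therefore gives $\sum_{i\in I}\tau_i\le\varphi(|I|)$ for every nonempty $I\subseteq J$, with strict inequality whenever (9) is strict.

Let $y'\in Y\setminus\{y\}$ and $I=I(y,y')$. If $y_i'>y_i$, then $y_i'\ge y_i^\uparrow$, so $\lambda_i(y_i'-y_i)\ge1-\tau_i$. If $y_i'<y_i$, then $y_i'\ge a_i$ gives $\lambda_i(y_i'-y_i)\ge-\tau_i$. By (1),

$$\langle\lambda,y'-y\rangle\ge(y'-y)^+-\sum_{i\in I}\tau_i\ge\varphi(|I|)-\sum_{i\in I}\tau_i\ge0.$$

Under the hypothesis of (b), the last inequality is strict.

*Necessity.* Suppose that $\theta(I)\ge u=\varphi(|I|)$ for some nonempty $I\subseteq J$. Put $x_i=u\theta_i/\theta(I)$ for $i\in I$. Then $0\le x_i<1$ and $\sum_{i\in I}x_i=u$. Since $u$ is an integer, the vertices of the polytope $\{x\in[0,1]^I:\sum x_i=u\}$ are the indicator vectors of the $u$-element subsets of $I$. Hence there are a family $\mathcal F$ of such subsets and numbers $\alpha_S>0$, $S\in\mathcal F$, with

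$$\sum_{S\in\mathcal F}\alpha_S=1,\qquad\sum_{S\in\mathcal F:\ i\in S}\alpha_S=x_i\quad(i\in I).$$

No member of $\mathcal F$ contains a binary index.

Define $y$ as follows. For nonbinary $i\in I$, let $y_i$ be a value at which the maximum defining $\theta_i$ is attained. For binary $i\in I$, let $y_i=\max A_i$. For $i\notin I$, let $y_i=a_i$. Note that $y_i>a_i$ for all $i\in I$. For $S\in\mathcal F$ put

$$y_i^S=\begin{cases}y_i^\uparrow&\text{if }i\in S,\\ a_i&\text{if }i\notin S,\end{cases}$$

and let $Y=\{y\}\cup\{y^S:S\in\mathcal F\}$. Since $I(y,y^S)=I$ and $(y^S-y)^+=u$, we have $y\in C_s^n(Y)$.

Consider $z=\sum_S\alpha_Sy^S$. If $i\notin I$, then $z_i=y_i$. If $i\in I$ is binary, then $z_i=a_i<y_i$. For the other $i\in I$,

$$z_i-a_i=x_i(y_i^\uparrow-a_i)=\frac{u}{\theta(I)}(y_i-a_i).$$

Thus $z\le y$, and $z\ne y$ if $\theta(I)>u$ or $I$ contains a binary index. Lemma 1 now gives necessity in both (a) and (b).

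To make all scale values occur, enlarge $Y$ for each $i\in N_n$ and $v\in A_i\setminus\{y_i\}$. If $v>y_i$, add $y$ with its $i$-th coordinate replaced by $v$. If $v<y_i$, then $i\in I$, and since $x_i<1$ some $S\in\mathcal F$ omits $i$. In this case add $y^S$ with its $i$-th coordinate replaced by $v$. By (1), $y$ remains $s$–efficient, and the same $z$ applies.

Finally, for integer $s$, any $I$ splits into $\varphi(|I|)$ nonempty parts of size at most $s+1$. Adding the inequalities for the parts gives (9) with the required strictness. ∎

We turn to sets without ties. Let $q^*=q^*(n,s)$ be the infimum of those $q>1$ for which $C_s^n(Y)\subseteq\Lambda^n(Y)$ holds for every $q$–separated set $Y$ without ties.

**Theorem 2.** *Let $n\ge2$, $s>0$, $k=\lceil n/(s+1)\rceil$, $m=\lfloor n/k\rfloor$ and $d=(m+1)k-n$.*

(a) *The threshold satisfies*

$$m\le q^*\le m+\min\{m,4\}\,m^{-m}.$$

*If $m=1$, then also $q^*\le(\sqrt{17}-1)/2$.*

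(b) *If $k\le md$, then $q^*=m$.*

(c) *If $k\ge(m+1)d$, then $q^*\ge\rho_m>m+\frac14m^{-m}$, where $\rho_m$ is given by (8). If $k=(m+1)d$, then $q^*=\rho_m$.*

*Whenever $q$ exceeds an upper bound for $q^*$ given here, $C_s^n(Y)\subseteq\Lambda_*^n(Y)$ holds for every $q$–separated $Y$ without ties.*

**Proof.** The lower bounds $q^*\ge m$ and $q^*\ge\rho_m$ follow from Examples 1 and 2, the first being trivial for $m=1$.

For the upper bounds, let $Y$ be $q$–separated and without ties, and let $y\in C_s^n(Y)\setminus\Lambda_*^n(Y)$. We first construct a $q$–system with $W=q$.

By Lemma 1 there are distinct $y^{(1)},\dots,y^{(L)}\in Y\setminus\{y\}$ and numbers $\alpha_1\ge\dots\ge\alpha_L>0$ with

$$\sum_j\alpha_j=1,\qquad\sum_j\alpha_jy^{(j)}\le y.$$

Every $y_i$ is positive, since $y_i=0$ would force $y_i^{(j)}>0$ for all $j$. By (1), each $y^{(j)}$ exceeds $y$ in at least $k$ coordinates. Select exactly $k$ of them, and let $S_i=\{j_1<j_2<\dots\}$ consist of those $j$ for which coordinate $i$ is selected.

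The values $y_i^{(j)}$, $j\in S_i$, are distinct and exceed $y_i$. Hence the $l$-th smallest of them is at least $q^ly_i$. By nonnegativity and the rearrangement inequality,

$$y_i\ge\sum_{j\in S_i}\alpha_jy_i^{(j)}\ge y_i\sum_lq^l\alpha_{j_l}.$$

So the weights $\mu_j=q\alpha_j$ and the sets $S_i$ form a $q$–system with $W=q$. It remains to bound $q$ by Lemma 2, and we may assume $q>m$.

(a) Let $m\ge2$ and $\beta=m^{1-m}$. For $t<m$ we have $q-1\ge t$. For $t\ge m$,

$$q-1+\beta[t]_q\ge m-1+m^{t-m}\ge t.$$

Since $r<k$, Lemma 2(b) gives $q\le m+m^{1-m}$. For $m\ge5$, Lemma 2(c) gives $q\le m+4m^{-m}$.

Now let $m=1$. Put $\sigma=(\sqrt{17}-1)/2$ and $\beta=\sigma-1$, and suppose that $q>\sigma$. Then

$$q-1+\beta[t]_q\ge\sigma^t+\sigma-2\ge t.$$

The last inequality holds for $t=1$ because $\sigma>3/2$, and it is an equality for $t=2$. It follows for larger $t$ by induction, since $\sigma^t(\sigma-1)>1$ for $t\ge2$. Lemma 2(b) gives $q\le\sigma$, a contradiction. As $\sigma<2$, both upper bounds hold for $m=1$.

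(b) Here $qd>md\ge k$, so Lemma 2(a) gives $q\le m$, a contradiction.

(c) Write $\rho=\rho_m$ and $\varepsilon=\rho-m$. By (8),

$$1/\varepsilon=1+[m+1]_\rho=1+[m]_\rho+\rho^m,\tag{10}$$

so $\varepsilon<m^{-m}\le1$. The identity $\rho^t=1+(\rho-1)[t]_\rho$ then shows that

$$\rho^t\le m(1+[t]_\rho),\qquad\text{and}\qquad\rho^t\ge1+[t]_\rho\ \text{ if }m\ge2.\tag{11}$$

For $m\ge2$, (10) and (11) give

$$1/\varepsilon\le2\rho^m\le2m^m(1+m^{-m-1})^m\le2e^{1/4}m^m<4m^m.$$

For $m=1$, we have $\rho=(\sqrt{13}-1)/2>1.3$. In both cases $\rho>m+\frac14m^{-m}$.

Finally, let $k=(m+1)d$, so that $r/k=m/(m+1)$. Put

$$f(t)=\rho-1+\varepsilon[t]_\rho-\frac{tm}{m+1}.$$

By (10), $f(m+1)=0$. Also $f(t+1)-f(t)=\varepsilon\rho^t-m/(m+1)$.

From (10) and (11) we get $\varepsilon\rho^m\le m/(m+1)$, and $\varepsilon\rho^{m+1}\ge1$ if $m\ge2$. If $m=1$, then $\varepsilon\rho^2=5\rho-6>1/2$. Therefore $f$ is nonincreasing up to $t=m+1$ and nondecreasing afterwards, so $f(t)\ge0$ for all integers $t\ge1$. If $q>\rho$, Lemma 2(b) applies with $\beta=\varepsilon$ and gives $q\le\rho$, a contradiction. ∎

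Theorem 2 does not give the exact value of $q^*$ when $k>md$ and $k\ne(m+1)d$, and it makes no assertion at $q=q^*$.

We conclude with three consequences. The first contains the theorem of [1] as the case $q_1=\dots=q_n=s+1$.

**Corollary 1.** *Let $s\in N_{n-1}$ and $q_1,\dots,q_n>1$. Consider the sets $Y\subset\mathbf R^n_+$ in which $y_i<y_i'$ implies $q_iy_i\le y_i'$ for all $y,y'\in Y$ and $i\in N_n$. All these problems are solvable if and only if the $s+1$ largest of the numbers $1/q_i$ have sum at most 1. Under this condition, $C_s^n(Y)\subseteq\Lambda_*^n(Y)$ whenever all values of the criteria are positive.*

**Proof.** Let $A_i$ be the value set of the $i$-th criterion. Then $(v-a_i)/(v^\uparrow-a_i)\le v/v^\uparrow\le1/q_i$, and the first inequality is strict if $a_i>0$. Hence $\theta_i\le1/q_i$, strictly if $i$ is binary or $a_i>0$, and Theorem 1 applies. Necessity follows from Theorem 1 with $A_i=\{0,1,q_i\}$. ∎

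For instance, the ratios $(2,3,6)$ suffice for the Pareto set of a three-criteria problem. In general, one ratio may be arbitrarily close to 1 if the others are large enough.

**Corollary 2.** *Let $s\in N_{n-1}$, $p>0$, and let $M\ge2$ be an integer. Every $s$–efficient valuation of every $Y\subseteq\{0,1,\dots,M\}^n$ minimizes some sum $\sum_i\lambda_iy_i^p$ with positive weights if and only if*

$$p\ge\frac{\log(s+1)}{\log\bigl(M/(M-1)\bigr)}.$$

**Proof.** Raising the coordinates to the power $p$ preserves $\prec_s$. Apply Theorem 1 to the scales $\{0,1,2^p,\dots,M^p\}$, for which $\theta_i=(1-1/M)^p$. ∎

For $s=n-1$, this replaces the sufficient bound $p>\log n/\log(1+1/M)$ of [8, Theorem 3.2], with reference point 0, by the exact one.

**Corollary 3.** *Let $s\in N_{n-1}$. The threshold $q^*$ for sets without ties has the following properties.*

(a) *If $s+1$ divides $n$, then $q^*=s+1$.*

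(b) *Otherwise $q^*\le s+\min\{s,4\}s^{-s}$, and $q^*<1.562$ for $s=1$. If in addition $n\ge s(s+1)^2$, then $q^*>s+\frac14s^{-s}$.*

(c) *If $n\le s(s+1)$, then $q^*=\lfloor n/\lceil n/(s+1)\rceil\rfloor$.*

(d) *If $n=s(s+2)$, then $q^*=\rho_s$. In particular, $q^*(3,1)=(\sqrt{13}-1)/2$.*

**Proof.** Each statement follows from Theorem 2.

(a) Here $m=s+1$ and $d=k$.

(b) Here $m\le s$, and $m<s$ implies $q^*\le m+1\le s$. This gives the upper bounds. If $n\ge s(s+1)^2$, then $k\ge s(s+1)$ and $1\le(s+1)k-n\le s$. Hence $m=s$, $d\le s$ and $k\ge(m+1)d$.

(c) Here $k\le s$, so $n\ge(k-1)(s+1)+1\ge k^2$. Therefore $k\le m\le md$.

(d) Here $k=s+1$, $m=s$ and $d=1$. ∎
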